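# Testing Absolute Continuity of Self-Similar and Other IFS Distributions with Unknown Location and Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider any class of stationary distributions of finite systems of bi-Lipschitz $C^{1+\alpha}$ contractions of a ball in $\mathbb R^d$, and assume that the class is closed under changes of location and scale. It is shown that its absolutely continuous members can be consistently distinguished from its singular members by i.i.d. sampling if and only if the singular members form a relative $F_\sigma$ set in the weak topology. In particular, no consistent rule decides whether $aY+cY'+s$ has a density, where $Y,Y'$ are independent Cantor variables and $a,c,s$ are unknown. The invariance assumption cannot be omitted: the normalized projections of the one-dimensional Sierpiński gasket violate the topological condition, yet admit a consistent rule.

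## 1. Introduction

Suppose that $X_1,X_2,\dots$ are drawn independently from a distribution $\mu$ on $\mathbb R^d$ that belongs to one of two disjoint classes $\mathcal A$ and $\mathcal B$. A sequence of $\{0,1\}$-valued Borel functions $\phi_n(X_1,\dots,X_n)$ is a *consistent decision rule* for $\mathcal A$ against $\mathcal B$ if it converges almost surely to $0$ for each $\mu\in\mathcal A$ and to $1$ for each $\mu\in\mathcal B$. Call a class of distributions *decidable* if there is a consistent rule for its absolutely continuous members against its singular members.

Lalley and Nobel [8] proved that the class of all distributions on the line is not decidable. Their singular measure is built, one scale at a time, from the rule that it is meant to defeat. The distributions whose type one actually wants to know, such as Bernoulli convolutions, sums of Cantor variables and stationary laws of random recursions, are far more rigid. Often they depend on only a few real parameters. Our first theorem shows that the impossibility survives this rigidity.

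**Theorem 1.** (a) *Let $Y,Y'$ be independent, with the middle-thirds Cantor distribution. The class of laws of $aY+cY'+s$, where $a,c>0$ and $s\in\mathbb R$, is not decidable.*

(b) *Fix integers $b\ge2$ and $m\ge3$ and a positive probability vector $p=(p_1,\dots,p_m)$, with entropy $H(p)$. Let $\omega_1,\omega_2,\dots$ be i.i.d. with law $p$, and consider the class of laws of*
$$Z_v=\sum_{k\ge1}v_{\omega_k}b^{-k},\qquad v\in\mathbb R^m. \tag{1.1}$$
*If $H(p)>\log b$, or if $m=b$ and $p$ is uniform, this class is not decidable. In every other case all of its members are singular.*

Theorem 1 comes from an exact criterion, which holds in every dimension and for nonlinear maps. Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. A *system* $\theta$ consists of a positive probability vector $(p_1,\dots,p_m)$ and maps $S_1,\dots,S_m:\mathbb B\to\mathbb B$ with Hölder continuous derivatives such that, for some $0<c\le\rho<1$,
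$$c|x-y|\le|S_ix-S_iy|\le\rho|x-y|. \tag{1.2}$$
No separation or conformality is assumed. There is a unique probability measure $\mu_\theta$ on $\mathbb B$ satisfying
$$\mu_\theta=\sum_i p_i\,\mu_\theta\circ S_i^{-1}. \tag{1.3}$$
An *IFS (iterated function system) distribution* is the image of some $\mu_\theta$ under a *change of location and scale*, that is, a map $x\mapsto ax+s$ with $a>0$ and $s\in\mathbb R^d$. Examples include all self-similar measures and all self-affine measures generated by invertible contractions. A class of distributions is *invariant* if it is closed under changes of location and scale. Spaces of measures always carry the weak topology.

**Theorem 2.** *Let $\mathcal A$ and $\mathcal B$ be disjoint invariant classes of IFS distributions on $\mathbb R^d$, and suppose that every member of $\mathcal A$ is absolutely continuous. There is a consistent rule for $\mathcal A$ against $\mathcal B$ if and only if both classes are $F_\sigma$ subsets of $\mathcal A\cup\mathcal B$.*

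*In particular, an invariant class of IFS distributions is decidable if and only if its singular members form a relative $F_\sigma$ subset of it.*

The sufficiency of the $F_\sigma$ condition is due to Dembo and Peres [3]. They also proved its necessity when every distribution involved has a density in $L^q$ for some $q>1$. Boeken, Skapinakis, Genin and Mooij [1] proved necessity for arbitrary distributions, but only for rules with open decision regions. Neither result applies to Borel rules and singular alternatives, where a rule may test whether the sample lies in a Lebesgue null set. The new assertion in Theorem 2 is that such tests do not help.

For parametric families the criterion takes a concrete form. Every IFS distribution is either absolutely continuous or singular (Lemma 2.1), so we may speak of its *type*.

**Corollary 1.1.** *Let $\{\mu_t\}_{t\in T}$ be a weakly continuous family of IFS distributions, indexed by a locally compact separable metric space. Let $\mathcal M$ consist of their images under all changes of location and scale. Then $\mathcal M$ is decidable if and only if every nonempty closed subset of $T$ has a nonempty relatively open subset on which the type of $\mu_t$ is constant.*

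*Proof.* The set $T_s$ of singular parameters is a $G_\delta$, by Lemma 2.1. If $\mathcal M$ is decidable, then $T_s$ is an $F_\sigma$, by Theorem 2. Conversely, if $T_s$ is an $F_\sigma$ then it is $\sigma$-compact. The singular members of $\mathcal M$ then form a $\sigma$-compact set, and $\mathcal M$ is decidable. Thus decidability means that the indicator of $T_s$ is of Baire class one. By Baire's theorem ([6], Theorem 24.15), this holds exactly when its restriction to each nonempty closed set has a point of continuity. □

For example, consider the Bernoulli convolutions, the laws of $\sum\pm\lambda^k$ with $1/2<\lambda<1$, observed with unknown location and scale. Almost every $\lambda$ gives an absolutely continuous law [14]. A consistent rule for this class would therefore force absolute continuity on a dense open set of $\lambda$. In the other direction, a consistent rule exists if only countably many $\lambda$ are singular.

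It is known that both types can be dense in a family of fractal measures; see Nazarov, Peres and Shmerkin [11] and Simon and Vágó [13]. This fact alone does not imply undecidability, as the next theorem shows.

**Theorem 3.** *Let $\mu_t$ be the law of (1.1) with $b=m=3$, $p$ uniform and $v=(0,t,1)$. Both types are dense among the parameters $t\in[0,1]$, but the class $\{\mu_t:0\le t\le1\}$ is decidable.*

Thus the type of a ternary series with three equally likely digits can be learned when the smallest and largest digits are known. By Theorem 1(b), it cannot be learned when they are unknown. We do not determine whether the one-parameter class of laws of $Y+tY'$ is decidable.

## 2. Random Rescaling of IFS Distributions

To prove Theorem 2 we shall average the rejection probability of a rule over a random change of location and scale. The aim of this section is to show that, for every Borel rule, the average is continuous in $\theta$ wherever a certain *entropy defect* is nonpositive. There are two ingredients. First, random rescaling gives a sample of size $n$ a square integrable density, provided that the underlying measure has dimension greater than $d-1/n$ in a uniform sense. Second, such a dimension bound holds, up to a small loss of mass, throughout a neighborhood of any system with nonpositive defect.

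*Note:* The idea of randomizing a singular measure so that its samples have a density is taken from [8]. The use of weak compactness of densities to handle Borel rules is from [3]. Proposition 2.2 is a variant of the $L^q$ projection theorem of Dąbrowski, Orponen and Villa [2]; for $d=1$ and a smaller range of $\beta$ it follows from their theorem. Proposition 2.4 is a quantitative relative of the lower semicontinuity of dimension, proved for affine systems by Feng [5]. Both propositions are proved here in full.

### 2.1. Spaces of Systems

For $k\ge2$, let $\Theta_k$ be the set of systems with at most $k$ maps and all $p_i\ge1/k$ that satisfy (1.2) with $c=1/k$ and $\rho=1-1/k$, and for which
$$\|DS_i(x)-DS_i(y)\|\le k|x-y|^{1/k}.$$
Every system lies in some $\Theta_k$. Convergence in $\Theta_k$ means that the number of maps is eventually constant, the weights converge, and the maps converge in $C^1$. By the Arzelà–Ascoli theorem, $\Theta_k$ is compact. The Jacobians $J_i=|\det DS_i|$ take values in $[k^{-d},1]$, and their logarithms are Hölder of exponent $1/k$, uniformly on $\Theta_k$.

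If $\omega_1,\omega_2,\dots$ are i.i.d. with law $p$, then $\mu_\theta$ is the law of
$$X=\lim_{N\to\infty}S_{\omega_1}\circ\dots\circ S_{\omega_N}(y). \tag{2.1}$$
For any $y\in\mathbb B$, the $N$th term is within $2\rho^N$ of the limit. Hence $\theta\mapsto\mu_\theta$ is continuous on $\Theta_k$.

The following facts are standard (compare [12]).

**Lemma 2.1.** *Every IFS distribution is absolutely continuous or singular. Moreover, there is an $F_\sigma$ set of probability measures on $\mathbb R^d$ that contains all absolutely continuous measures and no singular ones.*

*Proof.* Bi-Lipschitz maps preserve both types, so the two parts of the Lebesgue decomposition of $\mu_\theta$ each satisfy (1.3). By uniqueness each is a multiple of $\mu_\theta$, and so one of them vanishes.

For the second assertion, let $\mathcal E_j$ be the set of probability measures that dominate some measure of mass at least $1/2$ with density at most $j$. Along a weakly convergent sequence in $\mathcal E_j$ the dominated measures are tight, and the defining inequalities pass to any subsequential limit. Thus $\mathcal E_j$ is closed, and $\bigcup_j\mathcal E_j$ is the required set. □

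### 2.2. Sampling at a Random Location and Scale

Let $g(x)=ax+s$, where $a$ and $s$ are independent and uniform on $[1,2]$ and $[0,1]^d$, respectively. For a finite measure $\nu$, define
$$\Lambda_n\nu=E\big[(\nu\circ g^{-1})^{\otimes n}\big]. \tag{2.2}$$
If $\nu$ is a probability measure, this is the law of $(gX_1,\dots,gX_n)$, where the $X_i$ are i.i.d. with law $\nu$ and independent of $g$. The same $g$ acts on all $n$ points.

Let $\mathcal F(\beta,C)$ be the set of measures $\nu$ on $\mathbb B$, of mass at most one, that satisfy
$$\nu(B(x,r))\le Cr^{d-\beta}\qquad\text{for all }x\in\mathbb R^d,\ r>0. \tag{2.3}$$

**Proposition 2.2.** *Let $n\ge2$ and $0<\beta<1/n$. For every $\nu\in\mathcal F(\beta,C)$, the measure $\Lambda_n\nu$ has a density whose $L^2$ norm is bounded in terms of $d,n,\beta,C$ only.*

*Proof.* Constants implied by $\lesssim$ depend only on $d,n,\beta,C$. Mollification preserves (2.3), and an $L^2$ bound on densities passes to weak limits. We may therefore assume that $\nu$ has a smooth density $f$ supported in $2\mathbb B$.

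Put $f_{a,s}(x)=a^{-d}f((x-s)/a)$ and
$$h_u(z)=\int f(y)f(uy+z)\,dy.$$
The density of $\Lambda_n\nu$ is $E\prod_{i\le n}f_{a,s}(x_i)$. Its squared $L^2$ norm is $E\langle f_{a,s},f_{a',s'}\rangle^n$, where $(a',s')$ is an independent copy of $(a,s)$. The inner product equals $(a')^{-d}h_u(z)$, with $u=a/a'$ and $z=(s-s')/a'$. Given $(a',s')$, the pair $(u,z)$ has density at most $2^{d+1}$. It thus suffices to prove that
$$\int_{1/2}^2\int_{\mathbb R^d}h_u(z)^n\,dz\,du\lesssim1. \tag{2.4}$$

We record three consequences of (2.3). For any fixed Schwartz function $\psi$, summing over dyadic annuli gives
$$\sup_x\int R^d|\psi(R(x-y))|f(y)\,dy\lesssim R^\beta\qquad(R\ge1). \tag{2.5}$$
Taking $\psi$ Gaussian, and writing $\hat f(\xi)=\int e^{-2\pi i\xi\cdot x}f(x)\,dx$, we obtain
$$\int_{|\xi|\le R}|\hat f(\xi)|^2d\xi\lesssim\iint R^de^{-\pi R^2|x-y|^2}f(x)f(y)\,dx\,dy\lesssim R^\beta. \tag{2.6}$$
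The intersection of $2\mathbb B$ with a slab of width $r\le1$ can be covered by $O(r^{1-d})$ balls of radius $r$. Hence the projection of $\nu$ on any line satisfies the one-dimensional version of (2.3), and therefore of (2.6). Using the line through $\xi$, we get
$$\int_{1/2}^2|\hat f(u\xi)|^2du\lesssim|\xi|^{\beta-1}\qquad(|\xi|\ge1). \tag{2.7}$$

Choose a smooth function $\chi:\mathbb R^d\to[0,1]$ equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. Define $\hat\psi_0=\chi$ and $\hat\psi_j(\xi)=\chi(2^{-j}\xi)-\chi(2^{1-j}\xi)$ for $j\ge1$. Then $h_u=\sum_{j\ge0}h_u*\psi_j$. By (2.5),
$$\|h_u*\psi_j\|_\infty\le\|f*\psi_j\|_\infty\lesssim2^{j\beta}.$$
Since $\hat h_u(\xi)=\hat f(\xi)\hat f(-u\xi)$, Plancherel's theorem together with (2.6) and (2.7) yields
$$\int_{1/2}^2\int|h_u*\psi_j|^2\,dz\,du\lesssim2^{j(2\beta-1)}.$$
(For $j=0$, use $|\hat f|\le1$.) Combining the last two bounds,
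$$\int_{1/2}^2\int|h_u*\psi_j|^n\,dz\,du\lesssim2^{j(n\beta-1)}.$$
As $n\beta<1$, the $n$th roots of these quantities are summable. Minkowski's inequality now gives (2.4). □

### 2.3. The Entropy Defect

Fix a system $\theta$ with $m$ maps. A *decoder* is a Lipschitz map $q=(q_1,\dots,q_m)$ from $\mathbb B$ to the positive probability vectors. One should regard $q_i(x)$ as a guess at the probability that $S_i$ was the last map applied in reaching $x$. Set
$$G_{\theta,q}(i,y)=\log\frac{p_i}{q_i(S_iy)\,J_i(y)}, \tag{2.8}$$
and define the *entropy defect* by
$$\Delta(\theta)=\inf_q\sum_ip_i\int G_{\theta,q}(i,y)\,\mu_\theta(dy). \tag{2.9}$$
This is a variational form of a familiar quantity: the mean volume contraction rate minus the Furstenberg entropy. Only the definition (2.9) will be used.

**Lemma 2.3.** *The function $\Delta$ is upper semicontinuous on each $\Theta_k$. If $\mu_\theta$ is absolutely continuous, then $\Delta(\theta)\le0$.*

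*Proof.* For fixed $q$, the sum in (2.9) is continuous on the systems in $\Theta_k$ with $m$ maps. This proves the first assertion.

Suppose that $\mu_\theta$ has density $f$. Let $I$ and $Y$ be independent with laws $p$ and $\mu_\theta$, so that $X=S_IY$ also has law $\mu_\theta$. Let $q^*(x)$ be a Borel version of the conditional law of $I$ given $X=x$. By the change of variables formula,
$$q_I^*(X)=\frac{p_If(Y)}{J_I(Y)f(X)}\qquad\text{a.s.}$$
Consequently
$$G_{\theta,q^*}(I,Y)=\log f(X)-\log f(Y).$$
The left side is integrable, because $E[-\log q^*_I(X)]\le\log m$. The two terms on the right are finite and have the same law. If both are truncated to $[-M,M]$, their difference has mean zero and is dominated by $|G_{\theta,q^*}(I,Y)|$. Letting $M\to\infty$ shows that $EG_{\theta,q^*}(I,Y)=0$.

It remains to replace $q^*$ by a decoder. The function with coordinates $q_i^\varepsilon=(1-\varepsilon)q_i^*+\varepsilon/m$ satisfies $EG_{\theta,q^\varepsilon}(I,Y)\le-\log(1-\varepsilon)$. Extend it by the uniform vector outside $\mathbb B$ and mollify. This produces decoders with coordinates at least $\varepsilon/m$ that converge to $q^\varepsilon$ Lebesgue almost everywhere, and hence $\mu_\theta$-almost everywhere. By bounded convergence, $\Delta(\theta)\le-\log(1-\varepsilon)$. Now let $\varepsilon\to0$. □

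### 2.4. Stability of Full Dimension

We shall use the bounded differences inequality [10]. It states that if a function of $N$ independent variables changes by at most $L$ when any one variable is changed, then it exceeds its mean by $t$ with probability at most $\exp(-2t^2/(NL^2))$.

**Proposition 2.4.** *Let $\theta_0\in\Theta_k$ satisfy $\Delta(\theta_0)\le0$, and let $0<\beta<1$. There is a neighborhood $V$ of $\theta_0$ in $\Theta_k$ with the following property. For every $\delta>0$ there is $C<\infty$ such that each $\mu_\theta$ with $\theta\in V$ dominates a measure in $\mathcal F(\beta,C)$ of mass at least $1-\delta$.*

*Proof.* Put $\rho=1-1/k$ and $\varepsilon=(\beta/3)\log(1/\rho)$. Choose a decoder $q$ and a neighborhood $V$, consisting of systems with the same number of maps as $\theta_0$, on which the sum in (2.9) is less than $\varepsilon$. Fix $\theta\in V$ and write $G=G_{\theta,q}$. This function is bounded and Hölder of exponent $1/k$ in $y$, uniformly over $V$. All constants below are independent of $\theta$ and $N$.

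Let $U$ be uniform on $\mathbb B$ and independent of the sequence $(\omega_j)$. For a given $N$, put $Y_{N+1}=U$ and $Y_j=S_{\omega_j}Y_{j+1}$ for $j=N,\dots,1$. Define
$$W_N=Y_1,\qquad \Sigma_N=\sum_{j=1}^NG(\omega_j,Y_{j+1}),$$
and let $F_N$ be the density of $W_N$. We first bound $\Sigma_N$, and then compare $\log F_N(W_N)$ with it.

The variable $Y_{j+1}$ is within $2\rho^{N-j}$ of the limit (2.1) formed from $\omega_{j+1},\omega_{j+2},\dots$. That limit has law $\mu_\theta$ and is independent of $\omega_j$. Hence $E\Sigma_N\le\varepsilon N+O(1)$.

Changing $\omega_l$ changes the $l$th term of $\Sigma_N$ by $O(1)$, changes the $j$th term by $O(\rho^{(l-j-1)/k})$ for $j<l$, and leaves the other terms fixed. So it changes $\Sigma_N$ by $O(1)$. The same is true of changing $U$. By the bounded differences inequality, there are $C_1,c_1>0$ such that
$$P\{\Sigma_N>2\varepsilon N\}\le C_1e^{-c_1N}. \tag{2.10}$$

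Next, let $w$ be a word of length $N$ and let $x\in S_{w_1}\circ\dots\circ S_{w_N}(\mathbb B)$. Define $y_1=x$ and $y_{j+1}=S_{w_j}^{-1}y_j$, and put
$$P_N(w,x)=\frac1{|\mathbb B|}\prod_{j=1}^N\frac{p_{w_j}}{J_{w_j}(y_{j+1})},\qquad Q_N(w,x)=\prod_{j=1}^Nq_{w_j}(y_j).$$
For all other $x$, set both equal to zero. Then $P_N$ is the joint density of the word $(\omega_1,\dots,\omega_N)$ and the point $W_N$. At this random argument,
$$e^{\Sigma_N}=|\mathbb B|\,P_N/Q_N.$$
Furthermore $\sum_wQ_N(w,x)\le1$ for every $x$. This follows by induction on $N$, since for $x\in S_{w_1}(\mathbb B)$ we have $Q_N(w,x)=q_{w_1}(x)\,Q_{N-1}(w_2\cdots w_N,S_{w_1}^{-1}x)$. Therefore
$$E\big[F_N(W_N)e^{-\Sigma_N}\big]=\frac1{|\mathbb B|}\int F_N(x)\sum_wQ_N(w,x)\,dx\le\frac1{|\mathbb B|}.$$
By Markov's inequality, $F_N(W_N)$ exceeds $e^{\Sigma_N+\varepsilon N}$ with probability at most $e^{-\varepsilon N}/|\mathbb B|$. Since $e^{3\varepsilon N}=\rho^{-\beta N}$, this and (2.10) give constants $C_2,c_2>0$ with
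$$P\{F_N(W_N)>\rho^{-\beta N}\}\le C_2e^{-c_2N}. \tag{2.11}$$

Given $\delta$, use (2.11) to choose $N_0$, independent of $\theta$, so that the event
$$A=\{F_N(W_N)\le\rho^{-\beta N}\text{ for all }N\ge N_0\}$$
has probability at least $1-\delta$. With $X$ as in (2.1), define $\nu(\cdot)=P(A\cap\{X\in\cdot\})$. Then $\nu\le\mu_\theta$, and $\nu$ has mass at least $1-\delta$.

Suppose that $\rho^{N+1}<r\le\rho^N$ with $N\ge N_0$. Since $|X-W_N|\le2\rho^N$,
$$\nu(B(x,r))\le\int_{B(x,3\rho^N)}F_N\,\mathbf 1\{F_N\le\rho^{-\beta N}\}\le3^d|\mathbb B|\rho^{N(d-\beta)}\le3^d|\mathbb B|\rho^{-d}r^{d-\beta}.$$
For $r>\rho^{N_0}$ we have $\nu(B(x,r))\le1\le\rho^{-dN_0}r^{d-\beta}$. This proves (2.3) with a constant independent of $\theta$. □

### 2.5. Continuity of Averaged Rejection Probabilities

**Proposition 2.5.** *Let $n\ge2$, and let $\phi:(\mathbb R^d)^n\to[0,1]$ be any Borel function. The function*
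$$u(\theta)=\int\phi\,d\Lambda_n\mu_\theta$$
*on $\Theta_k$ is continuous at every $\theta_0$ with $\Delta(\theta_0)\le0$.*

*Proof.* Let $\theta_j\to\theta_0$ and $0<\delta<1$. Apply Proposition 2.4 with $\beta=1/(2n)$. For large $j$ it gives measures $\nu_j\le\mu_{\theta_j}$, of mass at least $1-\delta$, all in one set $\mathcal F(\beta,C)$.

Every subsequence has a further subsequence along which $\nu_j$ converges weakly to some $\nu$. The limit satisfies $\nu\le\mu_{\theta_0}$ and has mass at least $1-\delta$, and $\Lambda_n\nu_j\to\Lambda_n\nu$ weakly. By Proposition 2.2 the densities of $\Lambda_n\nu_j$ are bounded in $L^2$, so they converge weakly in $L^2$ to a density of $\Lambda_n\nu$. All are supported in a fixed compact set, on which $\phi$ is square integrable. Thus, along the subsequence,
$$\int\phi\,d\Lambda_n\nu_j\longrightarrow\int\phi\,d\Lambda_n\nu.$$

The measure $\Lambda_n\mu_{\theta_j}-\Lambda_n\nu_j$ is nonnegative and has mass at most $1-(1-\delta)^n\le n\delta$. The same holds for $\Lambda_n\mu_{\theta_0}-\Lambda_n\nu$. Hence $\limsup_j|u(\theta_j)-u(\theta_0)|\le n\delta$. Since $\delta$ is arbitrary, the result follows. □

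## 3. Distinguishability of Absolutely Continuous and Singular IFS Distributions

We begin with the known half of Theorem 2 (see [3, 1]), including its short proof.

**Lemma 3.1.** *If two disjoint classes $\mathcal A,\mathcal B$ of distributions on $\mathbb R^d$ are both $F_\sigma$ subsets of $\mathcal A\cup\mathcal B$, then there is a consistent rule for $\mathcal A$ against $\mathcal B$.*

*Proof.* Cover $\mathcal A\cup\mathcal B$ by closed sets of measures $\mathcal C_1,\mathcal C_2,\dots$, none of which meets both classes. Give $\mathcal C_j$ the label $1$ if it meets $\mathcal B$, and $0$ otherwise. Metrize the weak topology by
$$D(\mu,\nu)=\sum_{l\ge1}2^{-l}\Big|\int f_l\,d\mu-\int f_l\,d\nu\Big|,$$
for suitable continuous functions $f_l$ bounded by one. The distance from the $n$th empirical measure to $\mu$ has mean at most $n^{-1/2}$, and changing one observation alters it by at most $2/n$. By the bounded differences inequality and the Borel–Cantelli lemma, it is almost surely at most $2n^{-1/3}$ for large $n$.

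Let $\phi_n$ be the label of the first $\mathcal C_j$ within distance $2n^{-1/3}$ of the empirical measure, or $0$ if there is none. Almost surely this procedure eventually selects the first $\mathcal C_j$ containing $\mu$, because the earlier sets are at positive distance from $\mu$. □

*Proof of Theorem 2.* Only necessity remains to be proved. Let $\phi_n$ be a consistent rule. Fix $k$, and for $n\ge2$ define
$$u_n(\theta)=\int\phi_n\,d\Lambda_n\mu_\theta,\qquad\theta\in\Theta_k.$$
By invariance and bounded convergence,
$$u_n(\theta)\to0\ \text{ if }\mu_\theta\in\mathcal A,\qquad u_n(\theta)\to1\ \text{ if }\mu_\theta\in\mathcal B. \tag{3.1}$$
Define compact subsets of $\Theta_k$ by
$$L_N=\overline{\{\theta:u_n(\theta)\le\tfrac12\ \text{ for all }n\ge N\}},\qquad H_N=\overline{\{\theta:u_n(\theta)\ge\tfrac12\ \text{ for all }n\ge N\}}.$$
By Proposition 2.5, any point of $L_N$ or $H_N$ at which $\Delta\le0$ still satisfies the corresponding inequalities. By Lemma 2.3, this applies whenever $\mu_\theta$ is absolutely continuous. Now put
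$$T^0_k=\{\theta:\mu_\theta\text{ is absolutely continuous}\}\cap\bigcup_NL_N,\qquad T^1_k=\{\theta:\Delta(\theta)>0\}\cup\bigcup_NH_N.$$
Both sets are $\sigma$-compact, by Lemmas 2.1 and 2.3.

Suppose that $\mu_\theta\in\mathcal A$. Then $\theta\in T_k^0$ by (3.1). Also $\Delta(\theta)\le0$, so $\theta\in T_k^1$ would imply $u_n(\theta)\ge1/2$ for large $n$, contradicting (3.1). Hence $\theta\notin T_k^1$.

Suppose that $\mu_\theta\in\mathcal B$. Then $\theta\in T_k^1$ by (3.1). If $\theta$ belonged to $T_k^0$, then $\mu_\theta$ would be absolutely continuous, and we would have $u_n(\theta)\le1/2$ for large $n$. This again contradicts (3.1), so $\theta\notin T_k^0$.

For $i=0,1$, let $\mathcal T^i$ be the set of all images, under changes of location and scale, of the measures $\mu_\theta$ with $\theta\in\bigcup_kT_k^i$. Each $\mathcal T^i$ is $\sigma$-compact, being a countable union of continuous images of compact sets. By invariance, $\mathcal T^0$ contains $\mathcal A$ and misses $\mathcal B$, while $\mathcal T^1$ contains $\mathcal B$ and misses $\mathcal A$. This proves the first assertion.

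The second follows because, by Lemma 2.1, the absolutely continuous members of any class of IFS distributions form a relative $F_\sigma$ set. □

The proof of necessity uses only convergence in probability, so that weaker notion of consistency leads to the same criterion.

Lalley and Nobel also showed that absolutely continuous distributions cannot be distinguished from those of Hausdorff dimension zero, the dimension of a distribution being the infimum of the dimensions of its sets of full measure. Among IFS distributions this obstruction disappears, and only singular measures of full dimension cause trouble.

**Corollary 3.2.** *There is a consistent rule for the absolutely continuous distributions on $\mathbb R^d$ against the IFS distributions of Hausdorff dimension less than $d$.*

*Proof.* Let $\mathcal S$ consist of all images, under changes of location and scale, of measures $\mu_\theta$ with $\Delta(\theta)>0$. This class is $\sigma$-compact and its members are singular. Lemmas 2.1 and 3.1 therefore give a consistent rule for the absolutely continuous distributions against $\mathcal S$.

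A measure satisfying (2.3) vanishes on sets of dimension less than $d-\beta$. By Proposition 2.4, it follows that $\mu_\theta$ has dimension $d$ whenever $\Delta(\theta)\le0$. Thus $\mathcal S$ contains every IFS distribution of dimension less than $d$. □

## 4. Random Series

### 4.1. Unknown Location and Scale

By Corollary 1.1, undecidability follows once both types are shown to be dense in the parameter space. We obtain singular parameters by Erdős's argument [4]: an IFS distribution whose Fourier transform does not vanish at infinity is not absolutely continuous, and hence is singular.

For absolutely continuous parameters we use the projection theorem ([9], Theorem 9.7). It states that if a compactly supported finite measure $\sigma$ on a Euclidean space satisfies $\iint|x-y|^{-1}d\sigma\,d\sigma<\infty$, then its projection on almost every line is absolutely continuous. The hypothesis holds if $\sigma(B(x,r))\le Cr^\gamma$ for some $\gamma>1$.

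*Proof of Theorem 1(a).* The class is generated, by changes of location and scale, from the self-similar laws of $Y+tY'$ with $t>0$. The law of $(Y,Y')$ satisfies the ball condition with $\gamma=\log4/\log3$. So almost every $t$ gives an absolutely continuous law.

If $t=j/l$ is rational, then
$$\big|Ee^{2\pi i\xi(lY+jY')}\big|=\prod_{k\ge1}\big|\cos(2\pi l\xi3^{-k})\cos(2\pi j\xi3^{-k})\big|.$$
This takes the same value at $\xi=1,3,9,\dots$. No factor vanishes at $\xi=1$, because $3^k$ is odd, and the factors approach $1$ geometrically. The common value is therefore positive. Hence every rational $t$ is singular, and Corollary 1.1 applies. □

*Proof of Theorem 1(b).* The laws of $Z_v$ are self-similar and depend continuously on $v$. They form an invariant class, since $aZ_v+s=Z_{v'}$ with $v_j'=av_j+(b-1)s$. Their Fourier transforms are
$$\Phi_v(\xi)=Ee^{2\pi i\xi Z_v}=\prod_{k\ge1}M(\xi b^{-k}v),\qquad M(x)=\sum_jp_je^{2\pi ix_j}.$$
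Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$.

*Singular parameters are dense.* Since $m\ge3$, we may assume that $p_1\ne1/2$. Fix $\tau\in\mathbb Z^m$ and put $v=b^L\tau+e_1$. For all $N\ge0$,
$$\Phi_v(b^N)=\Phi_v(1)=\prod_{k=1}^LM(b^{-k}e_1)\ \prod_{l\ge1}M(b^{-l}\tau+b^{-l-L}e_1).$$
Each factor in the first product has modulus at least $|1-2p_1|$. The $l$th factor in the second is $1+O(b^{-l})$, uniformly in $L$. It also has the form $A_l+B_l\exp(2\pi ib^{-l-L})$, where $A_l$ and $B_l\ne0$ do not depend on $L$, so it vanishes for at most one value of $L$.

Hence $\Phi_v(1)\ne0$ for all large $L$, and $Z_v$ is then singular. Rescaling $v$ does not affect the type. So for every positive integer $D$, the point $\tau/D$ is a limit of the singular parameters $(\tau+b^{-L}e_1)/D$.

*The case $H(p)>\log b$.* Write $Z_v=\langle v,W\rangle$, where $W=\sum_ke_{\omega_k}b^{-k}$. Choose $\gamma>1$ with $\gamma\log b<H(p)$. By the law of large numbers, the events
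$$E_L=\{p_{\omega_1}\cdots p_{\omega_N}\le b^{-\gamma N}\text{ for all }N\ge L\}$$
increase to an event of probability one. Almost surely, each coordinate of $W$ has infinitely many zero digits. The half-open $b$-adic cube of side $b^{-N}$ containing $W$ then determines $\omega_1,\dots,\omega_N$.

Thus the law of $W$ restricted to $E_L$ gives mass at most $b^{-\gamma N}$ to each such cube with $N\ge L$. Applying the projection theorem for each $L$ shows that $Z_v$ is absolutely continuous for almost every $v$.

*The case $m=b$ with $p$ uniform.* Suppose that the coordinates of $v$ are integers forming a complete set of residues modulo $b$. Write a nonzero integer $\xi$ as $b^l\xi'$ with $b\nmid\xi'$. Then $\Phi_v(\xi)$ contains the factor $M(\xi'v/b)=0$. So $Z_v$ is uniform modulo one, and is therefore absolutely continuous. The vectors $v/D$, with $v$ of this kind and $D$ a positive integer, are dense in $\mathbb R^m$.

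In both cases, Corollary 1.1 shows that the class is not decidable.

*The remaining cases.* Here the i.i.d. variables $\log(bp_{\omega_k})$ have either positive mean, or mean zero and positive variance. Hence the event
$$p_{\omega_1}\cdots p_{\omega_N}\ge b^{-N}e^{\sqrt N}$$
has probability bounded away from zero for large $N$. It comprises at most $b^Ne^{-\sqrt N}$ words, each of which confines $Z_v$ to an interval of length $O(b^{-N})$. A fixed positive mass is thus carried by sets of arbitrarily small Lebesgue measure. By Lemma 2.1, $Z_v$ is singular. □

### 4.2. Known Location and Scale

Let $K_t$ be the support of the measure $\mu_t$ in Theorem 3. Let $R$ be the set of fractions $r=j/l\in[0,1]$, in lowest terms, with $j+l\equiv0\pmod3$, and write $l(r)$ for the denominator. Kenyon [7] proved that $K_r$ has Lebesgue measure $1/l(r)$ for $r\in R$, and that $K_t$ is a null set for every other $t\in[0,1]$.

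*Proof of Theorem 3.* By Kenyon's theorem, $\mu_t$ is singular for $t\notin R$. For $r=j/l\in R$, the digits $0,j,l$ form a complete set of residues modulo $3$, so $\mu_r$ is absolutely continuous by the argument above. Both $R$ and its complement are dense in $[0,1]$.

For each $r\in R$, choose $\varepsilon_r>0$ so that the open $\varepsilon_r$-neighborhood $V_r$ of the compact set $K_r$ has measure at most $2/l(r)$. If $|t-r|<\varepsilon_r$, then $K_t\subset V_r$. Since
$$\sum_{r\in R}|V_r|^3\le\sum_{l\ge1}l\cdot\frac8{l^3}<\infty,$$
the set $\mathcal N\subset\mathbb R^3$ of points lying in infinitely many of the sets $V_r\times V_r\times V_r$ is a Borel null set.

Let $T_1$ be the set of $t\in[0,1]$ such that $|t-r|<\varepsilon_r$ for infinitely many $r\in R$. If $t\in T_1$, then $(X_1,X_2,X_3)\in\mathcal N$ almost surely under $\mu_t$. If $t\in R$, this event has probability zero.

The remaining parameters form the set $T_2=\bigcup_L(C_L\setminus R)$, where
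$$C_L=\{t\in[0,1]:|t-r|\ge\varepsilon_r\text{ for all }r\in R\text{ with }l(r)\ge L\}.$$
Each $C_L$ is compact and contains only finitely many points of $R$, so $T_2$ is $\sigma$-compact. The classes $\{\mu_t:t\in R\}$ and $\{\mu_t:t\in T_2\}$ are therefore disjoint $\sigma$-compact sets of measures. Lemma 3.1 supplies a consistent rule $\psi_n$ for the first against the second.

For $n\ge3$, put
$$\phi_n=\max\{\psi_n,\ \mathbf 1_{\mathcal N}(X_1,X_2,X_3)\}.$$
This rule converges almost surely to $0$ for $t\in R$, and to $1$ for $t\in T_1\cup T_2$. □

## References

[1] P. Boeken, E. Skapinakis, K. Genin and J. M. Mooij (2026) Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

[2] D. Dąbrowski, T. Orponen and M. Villa (2022) Integrability of orthogonal projections, and applications to Furstenberg sets. *Adv. Math.* **407** 108567.

[3] A. Dembo and Y. Peres (1994) A topological criterion for hypothesis testing. *Ann. Statist.* **22** 106–117.

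[4] P. Erdős (1939) On a family of symmetric Bernoulli convolutions. *Amer. J. Math.* **61** 974–976.

[5] D.-J. Feng (2023) Dimension of invariant measures for affine iterated function systems. *Duke Math. J.* **172** 701–774.

[6] A. S. Kechris (1995) *Classical Descriptive Set Theory.* Springer.

[7] R. Kenyon (1997) Projecting the one-dimensional Sierpinski gasket. *Israel J. Math.* **97** 221–238.

[8] S. P. Lalley and A. Nobel (2003) Indistinguishability of absolutely continuous and singular distributions. *Statist. Probab. Lett.* **62** 145–154.

[9] P. Mattila (1995) *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press.

[10] C. McDiarmid (1989) On the method of bounded differences. In *Surveys in Combinatorics, 1989*, 148–188. Cambridge University Press.

[11] F. Nazarov, Y. Peres and P. Shmerkin (2012) Convolutions of Cantor measures without resonance. *Israel J. Math.* **187** 93–116.

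[12] Y. Peres, W. Schlag and B. Solomyak (2000) Sixty years of Bernoulli convolutions. In *Fractal Geometry and Stochastics II*, 39–65. Birkhäuser.

[13] K. Simon and L. Vágó (2017) Singularity versus exact overlaps for self-similar measures. arXiv:1702.06785.

[14] B. Solomyak (1995) On the random series $\sum\pm\lambda^n$ (an Erdős problem). *Ann. of Math.* **142** 611–625.
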